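# Picking Up the Slack: What an Extra Column Provably Buys a DFT Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Discrete Fourier Transform (DFT) output layer can predict every assignment with up to $k$ active labels out of $n$, but some of these assignments occupy regions with radius of order $n^{-2k}$. The proposed repair is to append $s$ *slack columns*. We ask what one slack column is worth, for fixed $k$ and growing $n$.

For Gaussian columns we find the exact exponent. Until $s$ reaches $2ek\log n$, the smallest radius is $n^{-2k+o(1)}e^{us}$, where $u\le 1/e$ solves $ue^{1-u/k}=n^{-2/s}$. On average, a random column is therefore worth a factor of at most $e^{1/e}\approx1.44$.

A well-chosen column is worth far more. No choice of $s$ columns gains more than a factor of order $n^s$, and we construct columns that gain $n^{(1-o(1))s}$ when $1\ll s\ll k$. For every $k$, a single extra Fourier frequency already gains a factor of order $n$.

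## 1 Introduction

A sigmoid output layer with fewer features than labels cannot predict most label assignments. Grivas, Vergari and Lopez (2024) showed that sparse assignments can be protected: with $2k+1$ columns of the DFT matrix, every assignment with up to $k$ active labels is **argmaxable**, meaning that some input produces it.

They also found that the resulting regions can be too small to use. They therefore append randomly initialised, learnable **slack columns**, prove that argmaxability survives, and observe that the regions grow. Their proof sets the slack features to zero, so it does not measure this growth. *By what factor does one slack column enlarge the smallest region, and does it matter whether the column is random or learned?*

Our contributions are: **i)** We determine the exponent of the smallest radius, and of the typical radius, under Gaussian slack (Section 4). **ii)** We show that each column gains at most a factor of order $n$, however it is trained (Section 5.1). **iii)** We give two explicit columns that gain as much as $e\log n$ random ones (Section 5.2). **iv)** We construct slack that asymptotically attains the factor $n$ per column (Section 5.3).

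## 2 Regions and Their Radii

**DFT Layers.** Place label $i\in[n]$ at angle $t_i=2\pi(i-1)/n$, and write $|i-a|$ for the cyclic distance between labels. Let $\mathbf F$ have rows $\phi(t_i)$, where

$$\phi(t)=(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos kt,\sqrt2\sin kt).$$

This is the truncated DFT matrix multiplied by $\sqrt n$. A DFT layer is $\mathbf W=[\mathbf F\;\mathbf S]$ with slack $\mathbf S\in\mathbb R^{n\times s}$. Its rows are $\mathbf w_i$, and it predicts $\operatorname{sign}(\mathbf{Wx})$.

**Definition 1.** For a set $A$ of active labels, let $y_i=1$ on $A$ and $y_i=-1$ elsewhere. The **radius** of $A$ and the **smallest $k$-active radius** are

$$\rho(\mathbf W,A)=\max_{\|\mathbf x\|\le1}\min_i\frac{y_i\mathbf w_i^\top\mathbf x}{\|\mathbf w_i\|},\qquad \rho_k(\mathbf W)=\min_{|A|\le k}\rho(\mathbf W,A).$$

The radius lies in $[0,1]$ and is unchanged when $\mathbf W$ is rescaled. Grivas et al. use a box in place of the unit ball, which multiplies it by a factor between $10^4$ and $10^4\sqrt{2k+1+s}$.

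**Conventions.** We fix $k\ge1$ and let $n\to\infty$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on fixed parameters, but never on $n$ or $A$. Logarithms are natural.

## 3 Verifying Radii

We bound radii from below with witnesses and from above with certificates.

**Definition 2.** An **$\epsilon$-witness** for $A$ is a logit vector $\mathbf z=\mathbf{Wx}$, with $\|\mathbf x\|\le1$, that is zero on $A$ and at least $\epsilon$ elsewhere.

**Lemma 1.** Let all rows have norm at most $R$, and let $\epsilon\le1$. If $A$ has an $\epsilon$-witness, then $\rho(\mathbf W,A)\ge\epsilon/(5R)$. If every set of size $k$ has one, then $\rho_k(\mathbf W)\ge\epsilon/(5R)$.

*Proof.* Use the logits $\epsilon/2-\mathbf z$. A smaller set is the intersection of two sets of size $k$, and for it we let $\mathbf z$ be the sum of their witnesses. In both cases the input has norm at most $5/2$. ∎

A trigonometric polynomial of degree at most $k$ is produced by an input whose norm is at most the polynomial's supremum norm. For $|A|=k$, the classical witness (Gale 1963) is a constant multiple of

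$$P_A(t)=\prod_{a\in A}4\sin^2\frac{t-t_a}{2},\qquad\text{with}\qquad P_A(t_i)\ge n^{-2k}\prod_{a\in A}|i-a|^2. \tag{1}$$

**Lemma 2 (Certificates).** Let $\lambda\ne0$ satisfy $\mathbf S^\top\lambda=0$, and put $A=\{i:\lambda_i>0\}$. Suppose $\lambda$ is a sum of disjointly supported pieces. Suppose each piece lies within distance $L$ of a centre and is orthogonal to all polynomials of degree less than $p$ in the signed offset from that centre. Then

$$\rho(\mathbf W,A)\le\frac{(2\pi kL/n)^p}{p!}.$$

*Proof.* We have $\|\phi\|=\sqrt{2k+1}$ and $\|\phi^{(p)}\|\le k^p\sqrt{2k+1}$. Taylor expansion at each centre gives

$$\|\mathbf W^\top\lambda\|\le\sqrt{2k+1}\,\|\lambda\|_1\,(2\pi kL/n)^p/p!.$$

If $\mathbf x$ attains the radius $\rho$, then $\lambda^\top\mathbf{Wx}\ge\rho\sum_i|\lambda_i|\|\mathbf w_i\|\ge\rho\sqrt{2k+1}\,\|\lambda\|_1$. ∎

Without slack, (1) and the finite difference of order $2k$ give $\rho_k(\mathbf F)\asymp n^{-2k}$. We measure gains against this baseline.

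## 4 Random Slack

Let $\mathbf S$ have independent standard Gaussian entries, so its columns have about the same norm as those of $\mathbf F$.

**Theorem 1.** Let $s/\log n\to\sigma\in[0,\infty)$. The following limits hold in probability.

**(a) Smallest region.** For $\sigma\le2ek$, let $u\in[0,1/e]$ solve $ue^{1-u/k}=e^{-2/\sigma}$, with $u=0$ at $\sigma=0$. Then

$$\frac{\log\rho_k(\mathbf W)}{\log n}\longrightarrow-2k+\sigma u.$$

**(b) Typical region.** For $\sigma\le2k$ and an independent, uniformly random set $A$ of size $k$,

$$\frac{\log\rho(\mathbf W,A)}{\log n}\longrightarrow-2+\frac\sigma k.$$

In each part the limit is $0$ for larger $\sigma$.

See Appendix B for a proof. Its certificates cancel the slack exactly, so changing the variance of the initialisation cannot improve either exponent.

| $s/\log n$ | 0 | 1 | 2 | 4 | 8 | $6e$ |
|---|---|---|---|---|---|---|
| Exponent of smallest radius | −6 | −5.95 | −5.72 | −5.03 | −3.45 | 0 |
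| Its gain per column, $e^u$ | 1 | 1.05 | 1.15 | 1.27 | 1.38 | 1.44 |
| Exponent of typical radius | −2 | −1.67 | −1.33 | −0.67 | 0 | 0 |

*Table 1: Theorem 1 for $k=3$.*

**Intuition.** Consider $k$ active labels in a window of $m$ labels. The DFT columns separate this window from the rest with margin about $(m/n)^{2k}$. Inside the window, the slack must do the work.

The inactive slack rows in the window surround a ball of radius about $\sqrt{2\log m}$. The slack fails if the mean of the active rows falls in that ball. For $m=e^{us/(2k)}$ this has probability about $(ue^{1-u})^{s/2}$, and there are about $nm^{k-1}$ clusters to try. The equation for $u$ says that about one of them fails.

## 5 Learned Slack

We now fix $s$ and allow any $\mathbf S$. Write $\rho^*=\sup_{\mathbf S}\rho_k([\mathbf F\;\mathbf S])$.

### 5.1 A Limit on What Training Can Gain

**Theorem 2.** For $s\le2k<n$ and every $\mathbf S$,

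$$\rho_k(\mathbf W)\le\frac{(2\pi k^2/n)^{2k-s}}{(2k-s)!}.$$

*Proof.* On $2k+1$ consecutive labels, choose $\lambda\ne0$ orthogonal to the slack columns and to polynomials of degree less than $2k-s$. These are $2k$ linear conditions. One of $\pm\lambda$ has at most $k$ positive entries. Apply Lemma 2 with $L=k$. ∎

For example, Grivas et al. train a MIMIC-III layer with $n=8921$, $k=80$ and $s=100$. Whatever weights it learns, some assignment with at most 80 active labels has radius below $10^{-42}$.

### 5.2 One High Frequency

**Theorem 3.** Let $\omega=\lceil\sqrt n\rceil$, and take the two slack columns $\cos\omega t_i$ and $\sin\omega t_i$. For every $k$,

$$\rho_k(\mathbf W)\gtrsim n^{-2k+1}.$$

See Appendix C for a proof. By Theorem 1, matching this gain takes at least $(e-o(1))\log n$ Gaussian columns. The two columns need no training and can be computed by the FFT that the layer already uses.

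### 5.3 A Factor of $n$ per Column

**Theorem 4.** For $10\le s\le k/200$, there are explicit slack columns with

$$\rho_k(\mathbf W)\gtrsim n^{-2k+\gamma},\qquad\gamma\ge s-7-5s\sqrt{s/k}.$$

**Problem: The active labels can cluster anywhere.** The witness $P_A$ is smallest next to a tight cluster of active labels. We could enlarge it there by dividing by a positive function with complex zeros near the cluster. But the resulting poles must be supplied by slack columns, which are fixed before we see $A$.

**Solution: Periodic poles.** Each slack function carries a periodic row of poles, so some poles are close to every possible cluster. Using one pole also switches on its distant copies. However, $P_A$ grows so quickly away from the cluster that these copies are a small relative perturbation, which a contraction argument absorbs. See Appendix D for the proof.

**Corollary 1.** For every $k\ge1$ and $s\ge2$, and all large $n$,

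$$\rho^*=n^{-2k+\Theta(\min(s,k))},$$

with absolute constants in the exponent. If, after taking $n\to\infty$, we let $s\to\infty$ and $s/k\to0$, the gain in the exponent is $(1-o(1))s$.

*Proof.* Theorem 2 and $\rho^*\le1$ bound the gain in the exponent by $\min(s,2k)$. For the lower bound, put $s'=\min(s,\lfloor k/200\rfloor)$ and set unused columns to zero. If $s'\ge14$, Theorem 4 gains at least $s'/7$. Otherwise $\min(s,k)<2800$, and Theorem 3 suffices. The last claim follows directly from Theorems 2 and 4. ∎

## 6 Related Work

**Margins of Sparse Assignments.** The same geometry arises in top-$k$ retrieval (Weller et al. 2025; Wang et al. 2026). Bangachev et al. (2026) show that the best possible margin needs width of order $k\log(n/k)$. At widths independent of $n$, they obtain margin of order $n^{-2k}$ at width $2k+1$, and give a second construction from width about $k^2/2$. Theorems 3 and 4 improve their exponent from width $2k+3$ onwards in this gap. We know of no earlier quantitative theorem on slack columns.

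**Gaussian Polytopes.** The constants $2e$ and $2$ are those of Donoho and Tanner's (2009) strong and weak neighbourliness thresholds, which they derive when the number of points is subexponential in the dimension. Here these constants mark the endpoints of two curves. Theorem 1 describes the range below them, where the Gaussian columns alone fail.

**Techniques.** Finite-difference certificates are standard for clustered Fourier matrices (Batenkov et al. 2020). Using nearby poles to resolve fine scales is a classical idea in rational approximation (Newman 1964; Borwein and Erdélyi 1995). We credit the probabilistic tools in Appendix A.

## 7 Discussion and Conclusion

Random and well-chosen slack act on different scales. Random slack needs on the order of $\log n$ columns to change the exponent of the smallest radius. Two chosen columns change it, and many chosen columns gain almost a factor of $n$ each.

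Apart from Theorem 2, our theorems are asymptotic. The hidden factors can be large at practical sizes, so there is no conflict with the gains Grivas et al. observe from 16 random columns. We do not show that gradient descent finds good slack. When $s$ is comparable to $k$, as in their experiments, we determine the best gain in the exponent only up to a constant factor.

## References

- Bangachev, K.; Bresler, G.; Kogan, J.; and Polyanskiy, Y. 2026. Is Dimensionality a Barrier for Retrieval Models? arXiv:2605.23556.
- Batenkov, D.; Demanet, L.; Goldman, G.; and Yomdin, Y. 2020. Conditioning of Partial Nonuniform Fourier Matrices with Clustered Nodes. arXiv:1809.00658.
- Borwein, P.; and Erdélyi, T. 1995. *Polynomials and Polynomial Inequalities*. Springer.
- Chevet, S. 1976. Processus gaussiens et volumes mixtes. *Z. Wahrsch. Verw. Gebiete* 36.
- Donoho, D.; and Tanner, J. 2009. Counting Faces of Randomly Projected Polytopes When the Projection Radically Lowers Dimension. *J. Amer. Math. Soc.* 22.
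- Dyer, M.; Füredi, Z.; and McDiarmid, C. 1992. Volumes Spanned by Random Points in the Hypercube. *Random Structures Algorithms* 3.
- El Gamal, A.; and van der Meulen, E. 1981. A Proof of Marton's Coding Theorem for the Discrete Memoryless Broadcast Channel. *IEEE Trans. Inf. Theory* 27.
- Gale, D. 1963. Neighborly and Cyclic Polytopes. *Proc. Sympos. Pure Math.* 7.
- Grivas, A.; Vergari, A.; and Lopez, A. 2024. Taming the Sigmoid Bottleneck: Provably Argmaxable Sparse Multi-Label Classification. *AAAI*. arXiv:2310.10443.
- McMullen, P. 1991. Inequalities Between Intrinsic Volumes. *Monatsh. Math.* 111.
- Newman, D. 1964. Rational Approximation to $|x|$. *Michigan Math. J.* 11.
- Tsirelson, B. 1985. A Geometric Approach to Maximum Likelihood Estimation for Infinite-Dimensional Gaussian Location II. *Theory Probab. Appl.* 30.
- Wang, Z.; et al. 2026. $\mathbb R^{2k}$ is Theoretically Large Enough for Embedding-based Top-$k$ Retrieval. arXiv:2601.20844.
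- Weller, O.; Boratko, M.; Naim, I.; and Lee, J. 2025. On the Theoretical Limitations of Embedding-Based Retrieval. arXiv:2508.21038.

## A Three Gaussian Lemmas

All sample points below are independent standard Gaussian vectors in $\mathbb R^s$. Put

$$I(v)=(v-1-\log v)/2.$$

This convex function is the Kullback–Leibler divergence of $N(0,v)$ from $N(0,1)$. The Chernoff bound gives $\Pr(\chi^2_q\le vq)\le e^{-qI(v)}$ for $0<v\le1$.

**Lemma 3 (Separation).** With $q=s-k+1\ge1$,

$$\Pr\big(\operatorname{dist}(\operatorname{aff}\{g_1,\dots,g_k\},\operatorname{conv}\{h_1,\dots,h_M\})\le1\big)\le\Pr\big(\chi^2_q\le k(\sqrt{2\log M}+1)^2\big).$$

*Proof.* Let $B_j$ be the unit ball in $\mathbb R^j$, and let $V_j$ denote intrinsic volume. For a compact convex $T\subset\mathbb R^M$ and a standard Gaussian $j\times M$ matrix $\Gamma$,

$$\mathbb E\operatorname{vol}(\Gamma T)=\frac{j!\operatorname{vol}(B_j)}{(2\pi)^{j/2}}V_j(T),\qquad V_j(T)\le\frac{V_1(T)^j}{j!}.$$

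The identity is due to Tsirelson (1985), and the inequality to Chevet (1976) and McMullen (1991).

Take $T$ to be the standard simplex and put $r=\sqrt{2\log M}$. The expected maximum of $M$ standard Gaussians is at most $r$, so the case $j=1$ gives $V_1(T)\le\sqrt{2\pi}\,r$. Hence the hull of $M$ Gaussian points in $\mathbb R^j$ has expected volume at most $\operatorname{vol}(B_j)r^j$.

Let $C$ be such a hull in $\mathbb R^q$. By the Steiner and Kubota formulas,

$$\operatorname{vol}(C+B_q)=\operatorname{vol}(B_q)\sum_{j=0}^q\binom qj\frac{v_j(C)}{\operatorname{vol}(B_j)},$$

where $v_j(C)$ is the mean volume of its $j$-dimensional projections. Each projection is again a Gaussian hull, so

$$\mathbb E\operatorname{vol}(C+B_q)\le\operatorname{vol}((r+1)B_q).$$

The mean $\bar g$ is independent of the differences $g_a-\bar g$. Condition on these differences and project onto the orthogonal complement of their span. The event becomes $\xi\in C+B_q$, where $\xi\sim N(0,\mathrm{Id}_q/k)$ is independent of $C$.

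Among sets of a given volume, a centred ball is the most likely to contain $\xi$. Its probability is increasing and concave in the volume, because the density decreases radially. Jensen's inequality therefore bounds our probability by $\Pr(\|\xi\|\le r+1)$. ∎

The next proof is the facet-counting argument of Dyer, Füredi and McDiarmid (1992).

**Lemma 4 (Absorption).** Fix $c\in(0,1)$, and let $s\to\infty$ with $\log M\asymp s$. Uniformly over points $p$ with $\|p\|^2\le2(1-c)\log M$, we have $\Pr(p\in\operatorname{conv}\{h_1,\dots,h_M\})\to1$.

*Proof.* Every halfspace with $p$ on its boundary has Gaussian measure at least $\alpha=M^{-1+c-o(1)}$. If $p$ is outside the hull, the cone generated by the $h_i-p$ almost surely has a facet. Then a hyperplane through $p$ and $s-1$ sample points has all other points on one side. This has probability at most $2M^s(1-\alpha)^{M-s}\to0$. ∎

The last lemma follows the second-moment proof of the mutual covering lemma (El Gamal and van der Meulen 1981).

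**Lemma 5 (A small mean).** Fix $v\in(0,1)$ and take $k$ lists of $M$ points. With probability at least

$$e^{-o(s)}\min(1,M^ke^{-sI(v)}),$$

some choice of one point from each list has mean satisfying $\|\bar g\|^2\le vs/k$.

*Proof.* Let $\mathbb Q$ be the centred Gaussian law on $k$-tuples whose $s$ coordinates are independent, each with covariance $\mathrm{Id}_k-\frac{1-v}k\mathbf{11}^\top$. For $T\subseteq[k]$, let $L_T$ be the density of its $T$-marginal with respect to the standard law. By convexity,

$$\mathbb E_{\mathbb Q}\log L_T=sI\big(1-(1-v)|T|/k\big)\le|T|sI(v)/k.$$

Put $\theta_T=\exp(|T|sI(v)/k+s^{2/3})$. Let $E$ be the event that $\|\bar g\|^2\le vs/k$ and $L_T\le\theta_T$ for all $T$. Under $\mathbb Q$, the first condition has probability tending to $1/2$. The others have probability tending to $1$, by Chebyshev's inequality.

Let $X$ be the average of $L_{[k]}\mathbf 1_E$ over all $M^k$ choices. Then $\mathbb EX=\mathbb Q(E)\ge1/3$ for large $s$.

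Two choices that agree exactly on $T$ are conditionally independent given their common points. Each of their terms has conditional mean at most $L_T\mathbf 1\{L_T\le\theta_T\}$, so their product has mean at most $\theta_T$. Hence

$$\mathbb EX^2\le\sum_TM^{-|T|}\theta_T=e^{s^{2/3}}\big(1+e^{sI(v)/k}/M\big)^k.$$

Now use $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

## B Proof of Theorem 1

Write $g_i$ for the rows of $\mathbf S$. With probability tending to one, all rows of $\mathbf W$ have norm at most $R=\log n$.

Witnesses survive adding columns, and certificates survive deleting them. The claimed limits are continuous in $\sigma$, we always have $\rho\le1$, and (1) gives the lower bounds at $\sigma=0$. It therefore suffices to treat $0<\sigma<2ek$ in (a) and $0<\sigma<2k$ in (b).

Let $\psi(v)=ve^{1-v/k}$. This is increasing on $(0,1)$, and $\psi(u)^{s/2}=n^{-1+o(1)}$. We will use the identity

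$$m^{k-1}e^{-sI(v)}=\psi(v)^{s/2}\qquad\text{for }m=e^{vs/(2k)}. \tag{2}$$

**Building a witness.** Let $N$ be disjoint from $A$, and suppose $P_A(t_i)\ge\epsilon$ outside $A\cup N$, where $\epsilon\le1$. Call $(A,N)$ *good* if $N$ is empty, or if the affine hull of the slack rows in $A$ is at distance more than $1$ from the convex hull of those in $N$.

If $N$ is empty, we use $P_A$. For any other good pair, there are a unit vector $\mathbf v$ and a number $\tau$ with $\mathbf v^\top g_a=\tau$ on $A$ and $\mathbf v^\top g_i\ge\tau+1$ on $N$. The logits

$$P_A(t_i)+\frac{\epsilon}{4R}(\mathbf v^\top g_i-\tau)$$

vanish on $A$, are at least $\epsilon/(4R)$ on $N$, and are at least $\epsilon/2$ elsewhere. Their input has norm $O(1)$. Thus a good pair gives an $\epsilon n^{-o(1)}$-witness.

### B.1 Lower Bound in (a)

Fix $0<u'<u$, put $m=e^{u's/(2k)}$, and for $|A|=k$ define

$$N(A)=\Big\{i\notin A:\prod_{a\in A}|i-a|<m^k\Big\}.$$

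By (1), we may take $\epsilon=(m/n)^{2k}$. Every label in $N(A)$ is within distance $m$ of $A$, so $|N(A)|\le2km$. Moreover,

$$\sum_A|N(A)|\le\sum_i\sum_{A\not\ni i}\frac{m^k}{\prod_{a\in A}|i-a|}\le nm^k(2+2\log n)^k. \tag{3}$$

Suppose $|N(A)|=M\ge1$, and put $v_M=k(\sqrt{2\log M}+1)^2/q$ with $q=s-k+1$. Uniformly for $M\le2km$,

$$v_M\le u'+o(1)<\tfrac12,\qquad\log M=\frac{qv_M}{2k}-O(\sqrt s).$$

The function $I(v)+v/(2k)$ decreases on $(0,1/2]$. By Lemma 3, the probability that $(A,N(A))$ is not good is therefore at most

$$e^{-qI(v_M)}\le M\exp\Big(-sI(u')-\frac{su'}{2k}+o(s)\Big).$$

Summing over $A$ with (3) and (2) gives $n^{1+o(1)}\psi(u')^{s/2}$, which tends to zero. So all pairs are good with probability tending to one. Lemma 1 then gives $\rho_k\ge n^{-2k+\sigma u'-o(1)}$. Let $u'\uparrow u$.

### B.2 Upper Bound in (a)

**A stable quadrature rule.** Let $\xi_1,\dots,\xi_k$ and $\xi'_1,\dots,\xi'_{2k}$ be the zeros of the Chebyshev polynomials $T_k$ and $T_{2k}=2T_k^2-1$. These $3k$ points are distinct. For $\mu(x)=(1,x,\dots,x^{2k-1})$, Gauss–Chebyshev quadrature gives

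$$\frac1k\sum_a\mu(\xi_a)=\frac1{2k}\sum_b\mu(\xi'_b),$$

since both sides equal the integral of $\mu$ against the arcsine law.

The vectors $\mu(\xi'_b)$ form a basis. By continuity, there are disjoint intervals in $(-1,1)$ around the $3k$ points with the following property. Choose any $x_a$ in the interval around $\xi_a$, and let $\mu_b$ be any weighted average of $\mu$ over the interval around $\xi'_b$. Then

$$\frac1k\sum_a\mu(x_a)=\sum_bc_b\mu_b\qquad\text{for some }c_b>0\text{ with }\sum_bc_b=1. \tag{4}$$

**Finding a bad window.** Fix $u'\in(u,1)$ with $\sigma u'<2k$, and put $m=\lceil e^{u's/(2k)}\rceil$. Take $\lfloor n/(2m)\rfloor$ disjoint windows of $2m$ labels, and rescale each to $[-1,1]$. In each of the $3k$ intervals choose a block of $M\asymp m$ labels. Call the blocks around the $\xi_a$ positive and the others negative.

By (2), $nm^{k-1}e^{-sI(u')}$ grows as a positive power of $n$. The same holds with $I(v)$ in place of $I(u')$, for some fixed $v<u'$. Also, $n/m$ grows as a positive power of $n$.

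The windows are independent. By Lemma 5, with probability tending to one, some window contains a set $A$ with one label in each positive block and $\|\bar g\|^2\le vs/k$. Choose such a window and set using only the positive blocks.

**The certificate.** We have $2\log M=u's/k+O(1)$. By Lemma 4, with probability tending to one, each negative block $b$ of this window supports a probability vector $\nu_b$ with $\mathbf S^\top\nu_b=\bar g$. Apply (4) to the averages of $\mu$ under $\nu_b$, and put

$$\lambda=\frac1k\mathbf 1_A-\sum_bc_b\nu_b.$$

This vector cancels the slack and all polynomials of degree less than $2k$. Lemma 2 gives $\rho_k\lesssim(m/n)^{2k}=n^{-2k+\sigma u'+o(1)}$. Let $u'\downarrow u$.

### B.3 Part (b)

With probability tending to one, the labels of $A$ are at least $n/\log n$ apart. Fix such an $A$, and put $m=\lceil e^{vs/(2k)}\rceil$, where $v>0$ is fixed and $\sigma v<2k$.

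For $v<1$, let $N$ contain the inactive labels within distance $m$ of $A$. By (1), $P_A\ge(m/n)^2n^{-o(1)}$ outside $A\cup N$. Lemma 3 bounds the probability that the pair is not good by $\Pr(\chi_q^2\le(v+o(1))q)\to0$. Hence $\rho(\mathbf W,A)\ge(m/n)^2n^{-o(1)}$.

For $v>1$, take a block of $m$ labels immediately on each side of each $a\in A$. Since $\|\bar g\|^2=(1+o(1))s/k$ in probability, Lemma 4 puts $\bar g$ in the hull of every block with probability tending to one. Mix the two resulting probability vectors next to $a$, to obtain $\nu_a$ with mean position $a$ and $\mathbf S^\top\nu_a=\bar g$. Lemma 2 applies to $\sum_a(\mathbf 1_{\{a\}}-\nu_a)$ with $p=2$, and gives $\rho(\mathbf W,A)\lesssim(m/n)^2$.

Letting $v\to1$ from each side completes the proof. ∎

## C Proof of Theorem 3

The rows have bounded norm, so we only need witnesses for sets $A$ of size $k$. Let $c>0$ be small in terms of $k$.

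Suppose two active labels are more than $c/\omega$ apart in angle. Then every label is at least $c/(2\omega)$ from one of them, and (1) gives $P_A(t_i)\gtrsim n^{-2k+2}\omega^{-2}\asymp n^{-2k+1}$ off $A$.

Otherwise, rotate so that one active label is at $t=0$. The remaining labels form a set $A'$ with $|t_a|\le c/\omega$. If $k=1$, use $P_A+1-\cos\omega t$. At inactive labels, its cosine part is $\gtrsim\omega^2/n^2$ for $|t|\le1/\omega$, and $P_A\gtrsim\omega^{-2}$ elsewhere.

Now let $p=k-1\ge1$, $\zeta=e^{\mathrm it}$ and $\zeta_a=e^{\mathrm it_a}$. Divide $\zeta^{\omega+p}$ by $\prod_{a\in A'}(\zeta-\zeta_a)^2$. The remainder has degree less than $2p$. The quotient $h$ is the sum of all monomials of degree $\omega-p$ in $2p+1$ variables, evaluated at $\zeta$ and two copies of each $\zeta_a$.

The divisor equals $\zeta^pP_{A'}$ times a constant of modulus one. Hence $P_{A'}h$ uses only the frequency $\omega$ and frequencies of absolute value at most $p$.

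A uniformly random monomial of $h$ has the form $e^{\mathrm i(Ut+V)}$, with $0\le U\le\omega$ and $|V|\le c$. Counting monomials gives $\Pr(U=j)\gtrsim1/\omega$ for $0\le j\le\omega/2$. It follows that

$$\mathbb E(1-\cos Ut)\gtrsim\min(1,\omega^2t^2)\qquad(|t|\le\pi), \tag{5}$$

with a constant independent of $c$. For $|t|\le2\pi/\omega$ this holds by comparing each term with $j^2t^2$. For larger $|t|$, the Dirichlet kernel gives $\sum_{0\le j\le\omega/2}\cos jt\le1/2+\omega/4$.

By the intermediate value theorem, there is $\varphi\in[-c,c]$ with $\mathbb E[U\sin(V+\varphi)]=0$. Put

$$\begin{aligned}H(t)&=\mathbb E[\cos(V+\varphi)-\cos(Ut+V+\varphi)]\\&=\mathbb E[\cos(V+\varphi)(1-\cos Ut)]+\mathbb E[\sin(V+\varphi)\sin Ut].\end{aligned}$$

In the last term we may replace $\sin Ut$ by $\sin Ut-Ut$, so its absolute value is at most $2c\min(1,\omega^2t^2)$. For small $c$, (5) gives $H(t)\gtrsim\min(1,\omega^2t^2)$.

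The bounded function $P_{A'}H$ uses only the layer's frequencies, so its input has norm $O(1)$. It vanishes on $A$ and is $\gtrsim n^{-2p}\omega^2n^{-2}\asymp n^{-2k+1}$ at the other labels. ∎

## D Proof of Theorem 4

### D.1 The Slack Columns

Put $J=\lfloor s/2\rfloor$, so $J\ge5$ and $k\ge400J$. Let $j$ be the largest integer for which

$$\eta:=\frac12-\frac{j+1}J\ge\sqrt{J/k}.$$

Then $\eta\le\sqrt{J/k}+1/J\le1/4$, $j\ge1$ and $\eta k\ge20J$. Define

$$D=4j+2,\qquad b=\frac{\eta k}5,\qquad\gamma=\frac{2bD}{2b+D},\qquad\omega=\lceil n^{\gamma/D}\rceil,\qquad\delta=\frac{2\pi}{J\omega}.$$

These choices give $\delta^{-D}\asymp(n\delta)^{2b}\asymp n^\gamma$. Since $D=2J-4\eta J-2$,

$$\gamma\ge D-\frac{D^2}{2b}\ge2J-6-14J\sqrt{J/k}\ge s-7-5s\sqrt{s/k}.$$

Consider the complex points $\delta(r\pm\mathrm iJ)$, for $r\in\mathbb Z$, modulo $2\pi$. Translation by $J\delta$ splits them into $2J$ classes of $\omega$ points. For the class of $z$, let

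$$G_z(t)=\cot\frac{\omega(t-z)}2.$$

This function has simple poles exactly on that class, each with residue $2/\omega$. On the real line, $|G_z|\le\coth\pi$ and $G_{\bar z}=\overline{G_z}$.

Our slack columns are the real and imaginary parts of the $J$ functions with $\operatorname{Im}z>0$, evaluated at the $t_i$. If $s$ is odd, we add a zero column. The rows have bounded norm, so by Lemma 1 it suffices to find a witness of order $n^{-2k+\gamma}$ for each $A$ of size $k$. Write $P=P_A$.

### D.2 Reduction to One Cluster

Suppose every angle has at least $b$ active labels at distance at least $\delta/2$. Then (1) gives $P(t_i)\gtrsim n^{-2k}(n\delta)^{2b}$ off $A$, and we are done.

Otherwise, shift $t$ by a multiple of $\delta$ so that all but at most $b$ active labels satisfy $|t_a|\le\delta$. This shift only permutes the slack functions and rotates the DFT coefficients. Call those labels *inner* and the other active labels *outer*.

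Let $\operatorname{sn}t=2\sin(t/2)$, so that

$$|\operatorname{sn}(x+\mathrm iy)|^2=4\sin^2(x/2)+4\sinh^2(y/2). \tag{6}$$

We use the $D$ nearby poles

$$Z=\{\delta(r\pm\mathrm iJ):|r|\le j\},\qquad Q(t)=\prod_{z\in Z}\operatorname{sn}(t-z).$$

The points of $Z$ lie in distinct classes. Pairing conjugates shows that $Q$ is a positive trigonometric polynomial, with $Q(t)\asymp(|t|+\delta)^D$ on $[-\pi,\pi]$.

The other points in the class of $z$ are $z_l=z+lJ\delta$, for $l\ne0$ and $-\omega/2<l\le\omega/2$. Put

$$\kappa_{z,l}=\frac{P(z)\,Q(z_l)}{P(z_l)\,Q'(z)}.$$

### D.3 Distant Poles Are Weak

**Lemma 6.** For large $n$, uniformly in $A$, $z$ and $l$, we have $|\kappa_{z,l}|\le\delta(2|l|)^{-2J}$.

*Proof.* We first bound the factors $|\operatorname{sn}(z-t_a)|^2/|\operatorname{sn}(z_l-t_a)|^2$ of $|P(z)/P(z_l)|$.

For an inner label, the real part of $z-t_a$ has absolute value at most $(\frac12-\eta)J\delta$. The real part of $z_l-t_a$ is at distance at least $(|l|-\frac12+\eta)J\delta$ from $2\pi\mathbb Z$. If $|l|=1$, then (6) bounds the factor by

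$$(1+o(1))\frac{1+(\frac12-\eta)^2}{1+(\frac12+\eta)^2}\le(1+o(1))(1-\eta)\le2^{-\eta}.$$

If $|l|\ge2$, we use $4\sin^2(x/2)\ge0.4x^2$ for $|x|\le\pi$. The factor is then at most

$$\frac{1.3}{1+0.4(|l|-\frac12)^2}\le(2|l|)^{-1/4}\le(2|l|)^{-\eta}.$$

For an outer label, note that $|\operatorname{sn}(x\pm\mathrm iJ\delta)|$ is $1$-Lipschitz in $x$ and at least $J\delta$. Its factor is thus at most $(1+|l|)^2\le(2|l|)^2$. Together,

$$|P(z)/P(z_l)|\le(2|l|)^{2b-\eta(k-b)}\le(2|l|)^{-\eta k/2}\le(2|l|)^{-10J}.$$

Next, (6) gives $|Q(z_l)|\le(3|l|J\delta)^D$. In $|Q'(z)|$, the $2j+1$ factors from the opposite half-plane are each at least $2J\delta$. The other $2j$ factors have product at least $(1-o(1))\delta^{2j}(j!)^2$. Using $D\le2J$ and $J^j/j!\le e^J$, we obtain

$$\left|\frac{Q(z_l)}{Q'(z)}\right|\le J\delta(3|l|)^{2J}e^{2J}\le\delta(2|l|)^{8J}.$$

Multiplying the two estimates proves the lemma. ∎

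### D.4 The Witness

We look for a function of the form

$$f=\frac{P\,\Psi}Q,\qquad\Psi(t)=1+\frac12\sum_{z,l}\beta_{z,l}\cot\frac{t-z_l}2.$$

Its residue at $z\in Z$ is $a_z=P(z)\Psi(z)/Q'(z)$. Its residue at $z_l$ is $P(z_l)\beta_{z,l}/Q(z_l)$. The residues agree throughout each class exactly when

$$\beta_{z,l}=\kappa_{z,l}\Psi(z)\qquad\text{for all }z,l. \tag{7}$$

For $t\in\mathbb R\cup Z$, the difference $t-z_l$ is either a nonzero multiple of $\delta$ modulo $2\pi$, or has imaginary part of absolute value at least $J\delta$. In both cases $|\frac12\cot\frac{t-z_l}2|\le2/\delta$. By Lemma 6, the right side of (7) is therefore an affine map of $\beta$ with $\ell_1$ Lipschitz constant at most

$$\frac2\delta\sum_{z,l}|\kappa_{z,l}|\le8J\sum_{l\ge1}(2l)^{-2J}\le16J\,4^{-J}\le\frac13.$$

So (7) has a solution. For this solution, $X=2\|\beta\|_1/\delta$ satisfies $X\le(1+X)/3$. Hence $|\Psi-1|\le1/2$ on $\mathbb R\cup Z$.

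By (7), the function

$$f-\frac\omega2\sum_{z\in Z}a_zG_z$$

is entire. It is also $2\pi$-periodic and, for each fixed $n$, grows no faster than $e^{k|\operatorname{Im}t|}$. It is therefore a trigonometric polynomial of degree at most $k$. Taking real parts, the values $\operatorname{Re}f(t_i)$ are logits of our layer.

**The input is bounded.** We have $P(t)\lesssim(|t|+\delta)^{2(k-b)}$ on $[-\pi,\pi]$, and $2(k-b)\ge D$. Thus $f=O(1)$ on the real line. Similarly, $|a_z|\lesssim\delta^{2(k-b)-D+1}\lesssim\delta$, so the slack coefficients $\omega a_z/2$ are $O(1)$. The remaining trigonometric polynomial is then bounded too, and the input has norm $O(1)$.

**The logits are large enough.** The function $\operatorname{Re}f$ vanishes on $A$ and is at least $P/(2Q)$ on the real line. Consider an inactive label, with $t_i\in[-\pi,\pi]$.

- If $|t_i|\le2\delta$, then $P\ge n^{-2k}$ and $Q\lesssim\delta^D$.
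- If $|t_i|>2\delta$, then at least $k-b\ge b$ active labels are more than $\delta$ away. Hence $P\gtrsim n^{-2k}(n\delta)^{2b}$, while $Q\lesssim1$.

In both cases $\operatorname{Re}f(t_i)\gtrsim n^{-2k+\gamma}$. Lemma 1 completes the proof. ∎
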